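# Sample Complexity of Multi-Item Profit Maximization via Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Balcan, Sandholm, and Vitercik on learning auctions and pricing mechanisms from samples. The theorem concerns classes with $d$ parameters whose profit on $N$ samples is bounded by $U$ and is linear on each of $r$ regions of the parameter space. It bounds their empirical Rademacher complexity by $O\big(U\sqrt{(\log r+d\log d)/N}\big)$. The original proof counts cells of hyperplane arrangements, bounds the pseudo-dimension, and invokes a chaining theorem. We replace all three steps by an orthogonal projection and one Gaussian integral. The resulting bound, $U\sqrt{(4\ln r+3d)/N}$, has explicit constants, has no $\log d$ factor, and is optimal up to a constant.

## 1 Introduction

A seller who tunes prices or auction parameters on past data needs to know whether the profit observed on that data will persist. A *generalization guarantee* answers this question by bounding the gap between average and expected profit for every mechanism in a class. Such guarantees follow from bounds on the *empirical Rademacher complexity* of the class.

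Balcan, Sandholm, and Vitercik [Balcan et al., 2017], henceforth BSV, found a single source for many of these bounds. Once the buyers' values are fixed, profit is often a piecewise linear function of the mechanism's parameters. Their main result (BSV Theorem 4.2) states that if $r$ regions of a $d$-dimensional parameter space suffice to make profit linear on all $N$ samples, then

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal F)=O\left(U\sqrt{\frac{\log r+d\log d}{N}}\right).\tag{1}$$

Most of the work in their proof is done by a cited theorem that converts pseudo-dimension into Rademacher complexity. In this paper, we prove (1) directly from the definition, starting from one observation:

> *the vector of profits on the sample always lies in one of $r$ fixed subspaces of $\mathbb R^N$, each of dimension at most $d+1$.*

Such a vector can correlate with random signs only through the projection of the signs onto its subspace. A Gaussian integral shows that all $r$ projections are short. Apart from changes of variable in that integral, we use only the Cauchy–Schwarz inequality, Jensen's inequality, and $\cosh x\le e^{x^2/2}$. Table 1 compares this route with the alternatives.

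| Route | Main ingredients | Bound on $N\widehat{\mathcal R}_{\mathcal S}(\mathcal F)^2/U^2$ |
|---|---|---|
| BSV | Cell counts for hyperplane arrangements; a shattering argument; covering numbers from pseudo-dimension; chaining | $O(\log r+d\log d)$ |
| The observation above, combined with a known inequality for unions (Section 2) | Concentration of suprema; a maximal inequality; the complexity of one subspace | $O(\log r+d)$ |
| Theorem 4.2 of this paper | One Gaussian integral; Jensen's inequality | $4\ln r+3d$ |

Table 1: Three routes to (1).

The complete proof consists of Theorem 4.2 and Lemma 4.3 below. We also prove two supplementary results, neither of which is needed for (1). Corollary 4.4 recovers the bound for hyperplane partitions that BSV use in their applications, again without the $\log d$ factor. Theorem 4.5 shows that our main bound is tight.

**Key challenges.** The regions may have any shape, the parameters and slopes may be unbounded, and profit may jump from one region to the next. Discretizing the parameter space is therefore of no use. None of these difficulties arises if we work with the profit vectors themselves, whose length is at most $U\sqrt N$. What remains is to make $d$ and $\log r$ add rather than multiply. An exponential moment achieves this, since each subspace contributes $2^{O(d)}$ and there are $r$ subspaces.

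## 2 Related literature

Generalization guarantees for multi-item mechanisms were developed by Morgenstern and Roughgarden, Balcan et al., and Syrgkanis [Morgenstern and Roughgarden, 2016, Balcan et al., 2016, Syrgkanis, 2017]. BSV's proof of (1) combines Buck's count of cells with Dudley's chaining bound [Buck, 1943, Dudley, 1967]. Later versions of their paper, and its extension to general algorithm design [Balcan et al., 2019], also proceed through pseudo-dimension. We know of no earlier proof of (1) that avoids it. We bound Rademacher complexity directly and make no claim about pseudo-dimension.

The closest technical work concerns unions of function classes. Maurer et al. show that for $r\ge4$ sets $A_j\subseteq\mathbb R^N$ with union $A$, and a vector $\sigma$ of independent uniform signs,

$$\mathbb E\sup_{\mathbf x\in A}\sigma\cdot\mathbf x\le\max_j\mathbb E\sup_{\mathbf x\in A_j}\sigma\cdot\mathbf x+4\sup_{\mathbf x\in A}\|\mathbf x\|\sqrt{\ln r}$$

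[Maurer et al., 2014, Lemma 2]. Similar inequalities have been applied to neural networks and to piecewise linear regression trees [Golowich et al., 2017, Lefakis et al., 2019], and Gaussian estimates for unions of subspaces are standard in signal recovery [Rao et al., 2012]. Once the subspaces are identified, this inequality also gives the order $d+\log r$. It rests, however, on a concentration theorem for suprema, which our proof does not need.

The Gaussian integral in Lemma 4.3 is a known device. Hsu et al. use it to bound general quadratic forms in subgaussian vectors, and our inequality (2) is the special case of their argument for a projection [Hsu et al., 2012]. It also underlies the method of mixtures [de la Peña et al., 2004]. Our contribution is to reduce BSV's theorem to this computation, which we carry out in full.

The appendix borrows three further ideas. Revealing a few coordinates to reduce the conditional variance of the others goes back to Haussler [Haussler, 1995]. Controlling the effect of such revelations by the chain rule for entropy is familiar from pinning arguments [Montanari, 2008, Raghavendra and Tan, 2012]. Related forms of chaining, along information or along sample sizes, appear in [Asadi et al., 2018, Zhou et al., 2022, Hanneke and Moran, 2026].

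## 3 Preliminaries and notation

A mechanism is specified by a vector $\mathbf p$ in a nonempty set $\mathcal X\subseteq\mathbb R^d$, where $d\ge1$. Its profit on a profile $\mathbf v$ of buyers' values is $\mathrm{profit}_{\mathbf v}(\mathbf p)$, and $\mathcal F$ denotes the resulting class of profit functions. Given a sample $\mathcal S=\{\mathbf v^1,\dots,\mathbf v^N\}$, we call

$$\mathbf f(\mathbf p)=\big(\mathrm{profit}_{\mathbf v^1}(\mathbf p),\dots,\mathrm{profit}_{\mathbf v^N}(\mathbf p)\big)\in\mathbb R^N$$

the *profit vector* of $\mathbf p$. All norms are Euclidean.

Profits lie in $[-U,U]$, which includes the usual case $[0,U]$, so $\|\mathbf f(\mathbf p)\|\le U\sqrt N$. A two-sided bound is implicit in BSV. It is also necessary, since the profit function $-p$ on $\mathcal X=[0,\infty)$ has infinite Rademacher complexity.

### 3.1 Learning theory background

Throughout, $\sigma$ is uniform on $\{-1,1\}^N$.

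**Definition 3.1** (Empirical Rademacher complexity). *For a class $\mathcal F$ and a sample $\mathcal S$ as above,*

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal F)=\frac1N\,\mathbb E\sup_{\mathbf p\in\mathcal X}\sigma\cdot\mathbf f(\mathbf p).$$

If the samples are independent draws from one distribution, then with probability at least $1-\delta$, every mechanism's average and expected profits differ by at most $2\widehat{\mathcal R}_{\mathcal S}(\mathcal F)+4U\sqrt{2\ln(8/\delta)/N}$ [Shalev-Shwartz and Ben-David, 2014, Chapter 26]. This fact motivates the definition, but our proofs do not use it.

## 4 Generalization guarantees

We first illustrate the geometry of profit vectors.

**Example 4.1.** *A seller posts a price $p\ge0$ for one item, and the three sampled buyers have values $1$, $2$, and $3$. The profit vector is $(p,p,p)$ for $p\in[0,1]$, then $(0,p,p)$ for $p\in(1,2]$, then $(0,0,p)$ for $p\in(2,3]$, and finally $\mathbf 0$. It is discontinuous in $p$, but it never leaves a union of three lines through the origin.*

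We now state the main theorem. Its hypothesis is that of BSV, except that we also allow the intercepts to depend on the sample.

**Theorem 4.2.** *Suppose that $\mathcal X$ is partitioned into at most $r$ sets, called regions, and that for every region $R$ and every $i\in[N]$ there are $\mathbf u_R^i\in\mathbb R^d$ and $a_R^i\in\mathbb R$ with*

$$\mathrm{profit}_{\mathbf v^i}(\mathbf p)=\mathbf u_R^i\cdot\mathbf p+a_R^i\qquad\text{for all }\mathbf p\in R.$$

*Then*

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal F)\le U\sqrt{\frac{4\ln r+3d}{N}}.$$

*Proof.* On a region $R$ we have $\mathbf f(\mathbf p)=A_R\mathbf p+\mathbf a_R$, where $A_R$ has rows $\mathbf u_R^i$ and $\mathbf a_R$ has entries $a_R^i$. Thus $\mathbf f(\mathbf p)$ lies in the span of $\mathbf a_R$ and the $d$ columns of $A_R$. Let $P_R$ be the orthogonal projection onto this span. For every $\mathbf p\in R$,

$$\sigma\cdot\mathbf f(\mathbf p)=(P_R\sigma)\cdot\mathbf f(\mathbf p)\le U\sqrt N\,\|P_R\sigma\|.$$

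Consequently,

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal F)\le\frac U{\sqrt N}\,\mathbb E\max_R\|P_R\sigma\|\le\frac U{\sqrt N}\Big(\mathbb E\max_R\|P_R\sigma\|^2\Big)^{1/2}.$$

By Lemma 4.3 below, the last expectation is at most $4\ln r+2(d+1)\ln2\le4\ln r+3d$. $\square$

**Lemma 4.3.** *If $P_1,\dots,P_r$ are orthogonal projections onto subspaces of $\mathbb R^N$ of dimension at most $k$, then $\mathbb E\max_j\|P_j\sigma\|^2\le4\ln r+2k\ln2$.*

*Proof.* Let $P$ be one of the projections and let $V$ be its range. We claim that

$$\mathbb E\,e^{\|P\sigma\|^2/4}\le2^{k/2}.\tag{2}$$

This is trivial if $V=\{\mathbf 0\}$. Otherwise, let $Z=\int_Ve^{-\|\mathbf y\|^2}d\mathbf y$, with Lebesgue measure on $V$. For $\mathbf y\in V$, completing the square gives $\sigma\cdot\mathbf y-\|\mathbf y\|^2=\|P\sigma\|^2/4-\|\mathbf y-P\sigma/2\|^2$. By translation invariance,

$$Z\,e^{\|P\sigma\|^2/4}=\int_Ve^{\sigma\cdot\mathbf y-\|\mathbf y\|^2}d\mathbf y.$$

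Since $\mathbb E\,e^{\sigma\cdot\mathbf y}=\prod_i\cosh y_i\le e^{\|\mathbf y\|^2/2}$, the right side has expectation at most $\int_Ve^{-\|\mathbf y\|^2/2}d\mathbf y$. Rescaling $\mathbf y$ by $\sqrt2$ shows that this integral equals $2^{(\dim V)/2}Z$, which proves (2).

Now Jensen's inequality gives

$$\exp\Big(\tfrac14\,\mathbb E\max_j\|P_j\sigma\|^2\Big)\le\mathbb E\max_je^{\|P_j\sigma\|^2/4}\le\sum_{j=1}^r\mathbb E\,e^{\|P_j\sigma\|^2/4}\le r\,2^{k/2},$$

and the lemma follows by taking logarithms. $\square$

This completes the proof of (1), because $d=O(d\log d)$. (As usual, $d\log d$ is read as a positive constant when $d=1$.)

### 4.1 Hyperplane partitions

In BSV's applications, each sample comes with $t$ hyperplanes that separate its linear pieces. The number of regions then grows with $N$, so substituting it into either (1) or Theorem 4.2 introduces a $\log N$ term. BSV avoid this term by a second argument, which yields $O\big(U\sqrt{d\log(dt)/N}\big)$ (BSV Corollary 4.4). Our lemma supports such an argument as well.

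Given finitely many affine functions on $\mathbb R^d$, a *cell* is a nonempty set consisting of all points at which they take a prescribed vector of signs in $\{-,0,+\}$. The cells are the open regions of the corresponding hyperplane arrangement together with its lower-dimensional faces.

**Corollary 4.4.** *Let $t\ge1$. Suppose that for each $i\in[N]$ there are at most $t$ affine functions such that $\mathrm{profit}_{\mathbf v^i}$ is affine on $C\cap\mathcal X$ for each of their cells $C$. Then*

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal F)\le48\,U\sqrt{\frac{d\,(5+\ln t)}N}.$$

Since $\mathcal X$ is arbitrary, this includes the convention in which parameters lying on the hyperplanes are discarded. We give a self-contained proof in Appendix A. Unlike the proof of the main theorem, it includes a short chaining step.

### 4.2 A matching lower bound

Under the hypothesis of Theorem 4.2 alone, only the constants can be improved.

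**Theorem 4.5.** *Let $d,s\ge1$ be integers, let $r=2^s$, and let $N$ be a positive multiple of $k=d-1+s$. There is a class of functions with values in $[0,U]$ that satisfies the hypothesis of Theorem 4.2 on a sample of size $N$ and has*

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal F)\ge U\sqrt{\frac{d+\log_2r}{24N}}.$$

*Proof.* Let $\mathcal X=\{1,\dots,r\}\times[0,1]^{d-1}$, with one region for each value of $p_1$. Split the sample into $k$ blocks of size $b=N/k$. On the first $d-1$ blocks, let the function values be $Up_2,\dots,Up_d$, respectively. On the other $s$ blocks, let them be $U$ times the respective binary digits of $p_1-1$.

Each block can be given the value $0$ or $U$ independently of the others. Hence, if $W$ is a sum of $b$ independent uniform signs,

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal F)=\frac Ub\,\mathbb E\max\{W,0\}=\frac U{2b}\,\mathbb E|W|.$$

Hölder's inequality gives $(\mathbb E|W|)^2\ge(\mathbb EW^2)^3/\mathbb EW^4\ge b^3/(3b^2)=b/3$. The complexity is therefore at least $U\sqrt{k/(12N)}$, and $k\ge(d+s)/2$. $\square$

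## 5 Conclusion

Piecewise linearity confines profit vectors to a few low-dimensional subspaces, and random signs have short projections onto all of them. These two facts prove BSV's main theorem with the optimal dependence on $d$ and $r$.

The proof uses $d$ only to bound the dimension of each subspace. It therefore also applies when profit on each region is a linear combination of a few nonlinear features of the parameters. It would be interesting to find natural mechanism classes for which these subspaces have dimension well below the number of parameters, since Lemma 4.3 would then give stronger data-dependent guarantees.

## References

- [Asadi et al., 2018] Asadi, A. R., Abbe, E., and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. In *NeurIPS*. arXiv:1806.03803.
- [Balcan et al., 2016] Balcan, M.-F., Sandholm, T., and Vitercik, E. (2016). Sample complexity of automated mechanism design. In *NIPS*.
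- [Balcan et al., 2017] Balcan, M.-F., Sandholm, T., and Vitercik, E. (2017). Sample complexity of multi-item profit maximization. arXiv:1705.00243, version dated May 16, 2017. Later versions are titled *Generalization guarantees for multi-item profit maximization: Pricing, auctions, and randomized mechanisms*.
- [Balcan et al., 2019] Balcan, M.-F., DeBlasio, D., Dick, T., Kingsford, C., Sandholm, T., and Vitercik, E. (2019). How much data is sufficient to learn high-performing algorithms? arXiv:1908.02894.
- [Buck, 1943] Buck, R. C. (1943). Partition of space. *American Mathematical Monthly*, 50:541–544.
- [de la Peña et al., 2004] de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32(3):1902–1933.
- [Dudley, 1967] Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3):290–330.
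- [Golowich et al., 2017] Golowich, N., Rakhlin, A., and Shamir, O. (2017). Size-independent sample complexity of neural networks. arXiv:1712.06541.
- [Hanneke and Moran, 2026] Hanneke, S. and Moran, S. (2026). A theory of universal agnostic learning. arXiv:2601.20961.
- [Haussler, 1995] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232.
- [Hsu et al., 2012] Hsu, D., Kakade, S. M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6.
- [Lefakis et al., 2019] Lefakis, L., Zadorozhnyi, O., and Blanchard, G. (2019). Efficient regularized piecewise-linear regression trees. arXiv:1907.00275.
- [Maurer et al., 2014] Maurer, A., Pontil, M., and Romera-Paredes, B. (2014). An inequality with applications to structured sparsity and multitask dictionary learning. In *COLT*. arXiv:1402.1864.
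- [Montanari, 2008] Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403.
- [Morgenstern and Roughgarden, 2016] Morgenstern, J. and Roughgarden, T. (2016). Learning simple auctions. In *COLT*.
- [Raghavendra and Tan, 2012] Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.
- [Rao et al., 2012] Rao, N., Recht, B., and Nowak, R. (2012). Signal recovery in unions of subspaces with applications to compressive imaging. arXiv:1209.3079.
- [Shalev-Shwartz and Ben-David, 2014] Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.
- [Syrgkanis, 2017] Syrgkanis, V. (2017). A sample complexity measure with applications to learning optimal auctions. In *NIPS*.
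- [Zhou et al., 2022] Zhou, R., Tian, C., and Liu, T. (2022). Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192.

## A Proof of Corollary 4.4

*Proof of Corollary 4.4.* Let $a=\lceil4+\ln t\rceil$ and $K=ad$. It suffices to show that $\mathbb E[\sigma\cdot\mathbf f(\mathbf p_\sigma)]\le48U\sqrt{KN}$ for every choice of parameters $\mathbf p_\sigma\in\mathcal X$ as a function of $\sigma$.

**Reduction to bits.** Every $x\in[-U,U]$ equals $-U+\int_{-U}^U\mathbf 1\{x>z\}\,dz$, and $\mathbb E\sigma=\mathbf 0$. It is therefore enough to fix $z$, define $B\in\{0,1\}^N$ by $B_i=\mathbf 1\{\mathrm{profit}_{\mathbf v^i}(\mathbf p_\sigma)>z\}$, and prove

$$\mathbb E[\sigma\cdot B]\le24\sqrt{KN}.\tag{3}$$

**Counting patterns.** Consider any list of $n\ge d$ coordinates of $B$, with repetitions allowed. By Lemma A.1 below, the at most $nt$ associated affine functions have at most $(e^2nt/d)^d$ cells. Within one cell, the listed bits are determined by the signs of $n$ further affine functions. The list thus takes at most $(e^2nt/d)^d(e^2n/d)^d$ values. For $n=4^jK$, the logarithm of this number is

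$$d\,(4+\ln t+2\ln a+2j\ln4)\le(j+2)K,\tag{4}$$

because each of $4+\ln t$, $2\ln a$, and $2\ln4$ is at most $a$.

**Revealing coordinates.** Let $H$ denote Shannon entropy in nats. Choose indices $i_1,i_2,\dots$ greedily, with repetitions allowed, so that $i_{n+1}$ maximizes $H(B_i\mid B_{i_1},\dots,B_{i_n})$ over $i\in[N]$. These maxima are nonincreasing, since conditioning cannot increase entropy. By the chain rule, the first $n$ of them sum to $H(B_{i_1},\dots,B_{i_n})$.

Let $T_j$ be the list of the first $4^jK$ chosen bits. By (4), for every $i$,

$$H(B_i\mid T_j)\le\frac{H(T_j)}{4^jK}\le(j+2)4^{-j}.$$

The variance of a bit is at most its entropy, since $q(1-q)\le q\ln(1/q)$. Hence $M_j=\mathbb E[B\mid T_j]$ satisfies

$$\mathbb E\|B-M_j\|^2\le N(j+2)4^{-j}.\tag{5}$$

**Summing increments.** Let $\Delta_0=M_0$ and $\Delta_j=M_j-M_{j-1}$ for $j\ge1$. By (5), $B=\sum_{j\ge0}\Delta_j$ in $L^2$. Moreover,

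$$\mathbb E\|\Delta_j\|^2\le N(j+1)4^{1-j}.$$

For $j=0$, this holds because $M_0\in[0,1]^N$. For $j\ge1$, it follows from (5) and Jensen's inequality, because $\Delta_j=\mathbb E[B-M_{j-1}\mid T_j]$.

The vector $\Delta_j$ is a function of $T_j$, so by (4) it lies on one of at most $e^{(j+2)K}$ fixed lines through the origin. If $P_\ell$ ranges over the projections onto these lines, then $\sigma\cdot\Delta_j\le\|\Delta_j\|\max_\ell\|P_\ell\sigma\|$. Lemma 4.3 with $k=1$ gives

$$\mathbb E\max_\ell\|P_\ell\sigma\|^2\le4(j+2)K+2\ln2\le9(j+1)K.$$

By the Cauchy–Schwarz inequality, $\mathbb E[\sigma\cdot\Delta_j]\le6(j+1)2^{-j}\sqrt{KN}$. Since $\sum_{j\ge0}(j+1)2^{-j}=4$, summing over $j$ proves (3). $\square$

It remains to prove the cell count, which is classical [Buck, 1943].

**Lemma A.1.** *Any $h\ge d$ affine functions on $\mathbb R^d$ have at most $(e^2h/d)^d$ cells.*

*Proof.* For all $h,d\ge0$, let $c(h,d)$ be the maximum number of cells, so that $c(0,d)=c(h,0)=1$. The cells of the first $h-1$ functions are convex. The last function therefore splits such a cell only if it is nonconstant and vanishes somewhere on that cell, and it then creates at most three parts. The zero set of a nonconstant affine function has dimension $d-1$, so it meets at most $c(h-1,d-1)$ cells. Thus

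$$c(h,d)\le c(h-1,d)+2c(h-1,d-1).$$

By induction, $c(h,d)\le(1+2\theta)^h\theta^{-d}$ for every $\theta\in(0,1]$. Taking $\theta=d/h$ gives the claim. $\square$
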